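# The Sharp Order of Multisine Peaks in Lur'e Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude-dependent Bode diagrams bound the output amplitude of a Lur'e system through the harmonic energy of its input. For $d$ tones of bounded amplitude among the first $N$ harmonics, this bound grows like $\sqrt N$, whereas a linear loop shows no growth. We determine the true worst case over loops with an odd 1-Lipschitz nonlinearity and a plant of gain at most $\kappa<1$. Up to constants depending on $d$ and $\kappa$, it is $1$ for one tone, $\sqrt{\log N}$ for two tones, and $N^{(d-2)/(2d-2)}$ for $d\ge3$. The upper bound holds under the general Scaled Relative Graph (SRG) separation condition. For every fixed nonlinearity in the class, other than a linear one, no exponent below $1/2$ is valid for all $d$ and all input amplitudes. For the sinusoidal nonlinearity of a Phase-Locked Loop (PLL), the response to two tones of given amplitude is uniformly bounded, but three tones of a fixed, sufficiently large amplitude produce peaks of size $N^{1/4-o(1)}$. The plants in the lower bounds depend on $N$ and are lightly damped.

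## I. Introduction

The Bode diagram of a *Linear Time-Invariant* (LTI) system bounds amplitudes as well as energies. By superposition, the steady-state response to a multisine is at most the peak gain times the sum of the tone amplitudes, wherever the tones lie. For nonlinear systems, the *Scaled Relative Graph* (SRG) [2] yields Bode diagrams for the *Root-Mean-Square* (RMS) gain [3], but a separate argument is needed for the amplitude.

Krebbekx, Tóth, Das and Chaffey [1] supply this argument for Lur'e systems. They bound the output amplitude by a multiple of $\sqrt U$, where the *harmonic energy* $U$ is the product of the $L_2$-norms of the input and its derivative over one period. Their amplitude-dependent Bode diagram rests on this bound. For $d$ unit tones among the first $N$ harmonics, the bound is of order $\sqrt N$. It is natural to ask whether a better proof would restore the superposition bound.

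In this paper, we show that the bound of [1] can be improved by the factor $\sqrt N/\Psi_d(N)$ and by no more, where

$$
\Psi_1(N)=1,\qquad \Psi_2(N)=\sqrt{\log N},\qquad \Psi_d(N)=N^{\frac{d-2}{2d-2}}\quad(d\ge3).
$$

Our lower bounds concern odd 1-Lipschitz nonlinearities and the worst plant of gain at most $\kappa$, for any fixed $\kappa\in(0,1)$.

1. When the nonlinearity is also worst-case, the peak has exact order $\Psi_d(N)$ (Theorem 1).
2. For every fixed nonlinearity that is not linear, such as a saturation, and every $d\ge4$, the ratio of output peak to input amplitude reaches order $N^{(d-3)/(2d-2)}/\log N$. Here the input amplitude grows with $N$ (Theorem 2).
3. For the nonlinearity $\sin$ of the example in [1], two tones of fixed amplitude give a uniformly bounded response. For $d\ge3$ tones of a fixed, sufficiently large amplitude, $\Psi_d(N)$ is attained up to a power of $\log N$ (Theorem 3).

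Recent work refines RMS bounds with multipliers [5], [6]. Amplitude bounds for a given plant are available for sinusoidal inputs [4] and, through impulse responses, for periodic inputs [7]. Volterra series describe the intermodulation spectrum of analytic systems at small amplitude [8]. We ask instead what the SRG margin alone implies about the peak.

The closest mathematical precedent is the theorem that only analytic functions operate on absolutely convergent Fourier series [9], together with the classical growth estimates for the Fourier series of $e^{jPf}$ [10]. Those results concern a single composition without feedback. In particular, $\sin$ does operate on such series, so the growth in Theorem 3 requires repeated passes through the loop. We borrow the representation of multitone responses by multiple Fourier series from harmonic balance [11], a frequency-splitting argument from Brezis and Gallouët [12], and the idea of compressing a chirp into a pulse from radar [13].

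Section II collects the preliminaries. Section III proves the upper bound, and Section IV proves the lower bounds and the main results. Section V treats the PLL example, and Section VI concludes.

## II. Preliminaries

Positive constants $c,C$ may change from line to line. They depend only on $d$ and $\kappa$ unless stated otherwise.

### A. Signals

We scale time so that the fundamental frequency is one, and write $\mathbb T=\mathbb R/2\pi\mathbb Z$. A function $Y$ on $\mathbb T^d$ has Fourier coefficients $\hat Y_n$ and RMS norm $\|Y\|=(\sum_n|\hat Y_n|^2)^{1/2}$. Its *spectrum* is the set where $\hat Y_n\neq0$. We call $n\in\mathbb Z^d$ *odd* if $n_1+\dots+n_d$ is odd.

Let $\boldsymbol\pi=(\pi,\dots,\pi)$, and let $\mathcal U^d$ be the space of real $Y\in L_2(\mathbb T^d)$ with $Y(\theta+\boldsymbol\pi)=-Y(\theta)$, that is, with odd spectrum. Odd Lipschitz nonlinearities preserve $\mathcal U^d$. For $y\in\mathcal U^1\cap H^1$, [1, Lemma 1] gives

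$$
\|y\|_\infty^2\le4\pi\|y\|\,\|y'\|. \tag{1}
$$

The harmonic energy of $u$ is $U=2\pi\|u\|\|u'\|$. Let $\mathcal M_{d,N}(\alpha)$ be the set of multisines

$$
u(t)=\sum_{i=1}^d\alpha_i\cos(k_it+\theta_i),\qquad|\alpha_i|\le\alpha,\quad k_i\in\{1,\dots,N\}\text{ odd}. \tag{2}
$$

Put $X(\theta)=\sum_{i=1}^d\cos\theta_i$. For odd $Q\ge3$, write $Y^Q(t)=Y(t,Qt,\dots,Q^{d-1}t)$. Our test inputs are $\alpha X^Q$. They have $N=Q^{d-1}$ and harmonic energy of order $\alpha^2N$.

We also need pulses. Given a smooth, even, compactly supported $\chi\ge0$ on $\mathbb R^d$ with integral one, define

$$
w(z)=\int\chi(\xi)e^{j\xi\cdot z}d\xi,\qquad w_R(\theta)=2R^{-d}\sum_{n\text{ odd}}\chi(n/R)e^{jn\cdot\theta}.
$$

The function $w$ is Schwartz and $w(0)=1$. Poisson summation gives

$$
w_R(\theta)=\sum_{m\in\mathbb Z^d}\big[w(R(\theta+2\pi m))-w(R(\theta+\boldsymbol\pi+2\pi m))\big]. \tag{3}
$$

### B. Systems

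We study the Lur'e system

$$
y=Ge,\qquad e=u-\phi(y). \tag{4}
$$

Fix $0<\kappa<1$. Let $\mathcal G_\kappa$ be the set of stable, strictly proper, real-rational $G$ with $\sup_\omega|G(j\omega)|\le\kappa$. Let $\Phi$ be the set of odd 1-Lipschitz functions on $\mathbb R$.

### C. Scaled Relative Graphs

Let $D_{[a,b]}$ be the disk with diameter $[a,b]$. The only properties of the scaled graph $\mathrm{SG}(G)$ that we use are that its closure contains the Nyquist diagram and that its radius is the gain of $G$ [2].

**Condition 1.** The plant $G$ is stable, rational and strictly proper, $\phi$ is odd with slopes in $[a,b]$, and

$$
\operatorname{dist}(\mathrm{SG}(G)^{-1},-\tau D_{[a,b]})\ge r>0\quad\text{for all }\tau\in[0,1].
$$

Every pair in $\mathcal G_\kappa\times\Phi$ satisfies this with $r=1/\kappa-1$. Under Condition 1, the response to a continuous $u\in\mathcal U^1$ converges to a steady state $\tilde y\in\mathcal U^1$ [1, Theorem 1]. This steady state is $C^1$ because $G$ is strictly proper. Moreover,

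$$
\|\tilde y_1-\tilde y_2\|\le\|u_1-u_2\|/r. \tag{5}
$$

Indeed, let $m$ and $\varrho$ be the center and radius of $D_{[a,b]}$, and let $\Delta$ denote the difference of two steady states. Since $|G(jk)^{-1}+m|\ge\varrho+r$, Parseval's identity gives $\|\Delta e+m\Delta y\|\ge(\varrho+r)\|\Delta y\|$. The slope condition gives $\|\Delta\phi(y)-m\Delta y\|\le\varrho\|\Delta y\|$. These two signals sum to $\Delta u$, which proves (5).

### D. Oscillatory Integrals

We use three standard facts [14, Sec. 7.7], [15, Ch. VIII]. Let $f$ and $b$ be smooth on $\mathbb R^d$, with $f$ real and $b$ compactly supported.

- *Nonstationary phase.* If $\nabla f\ne0$ on $\operatorname{supp}b$, integration by parts gives $\int be^{jPf}=O(P^{-m})$ for every $m$.
- *Stationary phase.* If the critical points $z_q$ of $f$ in $\operatorname{supp}b$ are nondegenerate, then
$$
\int be^{jPf}=(2\pi/P)^{d/2}\sum_q\varsigma_q\,b(z_q)\,|\det f''(z_q)|^{-1/2}e^{jPf(z_q)}+O(P^{-d/2-1}).
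$$
Here $\varsigma_q$ is unimodular and depends only on the signature of $f''(z_q)$.
- *Curved surfaces.* A smooth compactly supported density on a hypersurface with nonzero Gaussian curvature has Fourier transform $O(|\xi|^{-(d-1)/2})$.

These estimates are uniform under small $C^\infty$ perturbations of the data.

We also use Bernstein's inequalities. If $Y$ has spectrum in $|n|\le R$, then $\|\nabla Y\|_\infty\le R\|Y\|_\infty$ and $|Y(\theta+j\psi)|\le e^{R|\psi|}\|Y\|_\infty$.

## III. Tone-Dependent Amplitude Bounds

In this section, we define the worst-case amplitude and bound it from above.

### A. Worst-Case Amplitude

For $\phi\in\Phi$ and a multisine $u$, define

$$
\mathcal A(\phi,u)=\sup_{G\in\mathcal G_\kappa}\|\tilde y\|_\infty,\qquad
\mathcal A_d(N)=\sup_{\phi\in\Phi,\ u\in\mathcal M_{d,N}(1)}\mathcal A(\phi,u).
$$

Since $\phi(\alpha\,\cdot)/\alpha\in\Phi$, rescaling the signals gives

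$$
\mathcal A_d(N)\ge\mathcal A(\phi,\alpha X^Q)/\alpha\quad\text{whenever }Q^{d-1}\le N. \tag{6}
$$

### B. Bounding Amplitude through the Phases of the Tones

Differentiating (2) in time costs a factor $N$, but differentiating in a phase $\theta_i$ does not. We use both derivatives.

**Proposition 1.** Under Condition 1, every $u\in\mathcal M_{d,N}(\alpha)$ with $N\ge2$ satisfies

$$
\|\tilde y\|_\infty\le C\,\frac{\alpha}{r}\,\Psi_d(N),
$$

where $C$ depends only on $d$.

*Proof.* Put $B=\alpha/r$. Fix the amplitudes and the vector $k=(k_i)$ in (2), and let $y_\theta$ be the steady state for the phase vector $\theta$. By (5) and time invariance,

$$
\|y_\theta-y_\psi\|\le CB|\theta-\psi|,\qquad y_\theta(t+h)=y_{\theta+kh}(t). \tag{7}
$$

Hence $\|y_\theta'\|\le CBN$. By (1), the map $\theta\mapsto y_\theta$ is continuous in the supremum norm. Thus $Y(\theta):=y_\theta(0)$ is continuous, belongs to $\mathcal U^d$, and satisfies $y_\theta(t)=Y(\theta+kt)$.

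Averaging the square of the inequality in (7) over the torus gives $\|Y(\cdot+\psi)-Y\|\le CB|\psi|$. Therefore $\sum_n|n|^2|\hat Y_n|^2\le CB^2$.

Choose a real Schwartz function $K$ with integral one and Fourier transform supported in the unit ball. Set $Y_R(\theta)=\int K(\psi)Y(\theta-\psi/R)\,d\psi$. The signal

$$
z(t)=(Y-Y_R)(\theta+kt)=\int K(\psi)\,(y_\theta-y_{\theta-\psi/R})(t)\,d\psi
$$

lies in $\mathcal U^1$, with $\|z\|\le CB/R$ and $\|z'\|\le CBN$. Applying Cauchy–Schwarz to the coefficients of $Y_R$, and (1) to $z$, we obtain

$$
\|y_\theta\|_\infty\le CB\Big(\sum_{0<|n|\le R}|n|^{-2}\Big)^{1/2}+CB\sqrt{N/R}.
$$

Take $R=N$ for $d\le2$ and $R=N^{1/(d-1)}$ for $d\ge3$. ∎

The proof of (5) involves only odd harmonics. Thus $r$ can be replaced in Proposition 1 by the frequency-dependent margin $r^\partial_\omega$ of [1].

## IV. Lower Bounds using Pulse Compression

In each construction below, the nonlinearity spreads energy over many intermodulation frequencies. The plant then aligns their phases to form a pulse.

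### A. Construction of LTI Systems

Fix $\phi\in\Phi$ and a trigonometric polynomial $F\in\mathcal U^d$. A *filter* is a Fourier multiplier $g$ supported on finitely many odd frequencies, with $g_{-n}=\bar g_n$ and $|g_n|\le\kappa/2$. The equation

$$
Y=g\,(F-\phi(Y)) \tag{8}
$$

has a unique solution in $\mathcal U^d$, because its right side is a $\frac12$-contraction. A trigonometric polynomial $Y\in\mathcal U^d$ solves (8) for some filter exactly when

$$
|\hat Y_n|\le\tfrac\kappa2\,\big|\hat F_n-\widehat{\phi(Y)}_n\big|\quad\text{for all }n. \tag{9}
$$

We then call $Y$ *attainable from $F$*.

**Lemma 1.** If $y\in\mathcal U^1$ is attainable from a multisine $u$, then $\mathcal A(\phi,u)\ge\|y\|_\infty$.

*Proof.* Let $g$ be a filter for $y$. For each $k>0$ in its support, choose $A_k(s)$ with $A_k(jk)=g_k$, either a real constant or of the form $\pm|g_k|(p-s)/(p+s)$ with $p>0$. Put

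$$
G_\delta(s)=\sum_kA_k(s)\frac{2\delta s}{s^2+2\delta s+k^2}.
$$

Each fraction has gain one and equals one at $jk$. As $\delta\downarrow0$, it tends to zero uniformly at frequencies away from $\pm k$. Hence $G_\delta\in\mathcal G_\kappa$ for small $\delta$.

At an integer frequency $l\ne\pm k$, the fraction has modulus at most $2\delta|l|/|l^2-k^2|$. Thus $\sum_l|G_\delta(jl)-g_l|^2\to0$. The steady state for $G_\delta$ obeys

$$
\tilde y-y=(G_\delta-g)(u-\phi(\tilde y))-g(\phi(\tilde y)-\phi(y)).
$$

By (5) and Cauchy–Schwarz, the first term tends to zero uniformly. Contraction gives $\|\tilde y-y\|\to0$. Since $g$ has finite support, the second term also tends to zero uniformly. ∎

The next lemma inserts new frequencies while controlling their effect on the feedback loop.

**Lemma 2.** Let $Y$ be attainable from $F$, with spectrum $S$, and put $V=\phi(Y)$. Let $W\in\mathcal U^d$ have finite spectrum $S'$, disjoint from the spectra of $Y$ and $F$. Suppose $|\hat W_n|\le\eta|\hat V_n|$ for all $n$, where $0<\eta\le\kappa/2$. Put $E=2(\sqrt{|S|}+\eta\sqrt{|S'|})$.

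(a) Some $Y^+$ with spectrum in $S\cup S'$ is attainable from $F$ and satisfies $\|Y^+-Y-W\|_\infty\le E\|W\|$.

(b) Let $Q$ be odd, and suppose the spectra of $F,Y,W$ lie in $|n|<Q/2$. With $\rho=\sum_{|n|\ge Q/2}|\hat V_n|$,

$$
\mathcal A(\phi,F^Q)\ge Y(0)+W(0)-E(\|W\|+\rho).
$$

*Proof.* Take a filter for $Y$ supported on $S$, and extend it by $g_n=-\hat W_n/\hat V_n$ on $S'$. Then $g(F-V)=Y+W$ and $\|g\|_{\ell_2}\le E/2$. By contraction, the solution $Y^+$ of (8) satisfies $\|Y^+-Y\|\le2\|W\|$. Since

$$
Y^+-Y-W=-g(\phi(Y^+)-\phi(Y)),
$$

Cauchy–Schwarz proves (a).

For (b), assume $\rho<\infty$ and let $k=(1,Q,\dots,Q^{d-1})$. The map $n\mapsto n\cdot k$ preserves parity and is injective on $|n|<Q/2$. It therefore carries $g$ to a filter on $\mathbb T$, for which

$$
g(F^Q-V^Q)=Y^Q+W^Q-gv.
$$

Here $v$ comes from the frequencies $|n|\ge Q/2$ of $V$, so $\|v\|\le\rho$. The solution $y$ of (8) on $\mathbb T$ satisfies $\|y-Y^Q\|\le2\|W\|+\rho$ and

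$$
y-Y^Q-W^Q=-g(\phi(y)-\phi(Y^Q)+v).
$$

Apply Cauchy–Schwarz and Lemma 1. ∎

### B. Construction of Nonlinearities

#### 1) Three or more tones

**Lemma 3.** For every $\epsilon>0$ there is $\gamma>0$ such that, for all large $P$,

$$
|\widehat{\sin(PX)}_n|\ge\gamma P^{-d/2}
$$

holds for all but at most $\epsilon P^d$ odd $n$ with $|n|\le P/2$.

*Proof.* For odd $n$, the left side equals $\prod_i|J_{n_i}(P)|$, where $J_m$ is the Bessel function. Stationary phase gives, uniformly for $|m|\le P/2$,

$$
J_m(P)=\sqrt{2/\pi}\,(P^2-m^2)^{-1/4}\cos\vartheta(m)+O(P^{-3/2}),
$$

with $\vartheta(m)=\sqrt{P^2-m^2}-m\arccos(m/P)-\pi/4$.

The second derivative $\vartheta''(m)=(P^2-m^2)^{-1/2}$ is of order $1/P$. Van der Corput's second-derivative test therefore gives $\sum_me^{jq\vartheta(m)}=O_q(\sqrt P)$ for each integer $q\ne0$. By Weyl's criterion, the phases become uniformly distributed modulo $2\pi$ as $P\to\infty$ (see [16, Ch. 1] for both tools).

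Consequently, for small $\gamma'>0$, the bound $|J_m(P)|\ge\gamma'P^{-1/2}$ fails for an arbitrarily small proportion of these $m$. Apply this in each coordinate. ∎

We record a tail estimate. Suppose $P,R\ge1$, the spectrum of $Y$ lies in $|n|\le2R$, and $\|Y\|_\infty\le dP$. Shifting the Fourier integral by $-jn/(R|n|)$ gives $|\widehat{\sin Y}_n|\le\exp(e^2dP-|n|/R)$. With $C_1=40d$, it follows that

$$
\sum_{|n|\ge Q/2}|\widehat{\sin Y}_n|\le CR^de^{-P}\quad\text{for }Q\ge C_1PR. \tag{10}
$$

Also, for $\phi=\sin$ and $P\ge1$, condition (9) shows that

$$
PX\text{ is attainable from }\alpha X\text{ whenever }\alpha\ge4P/\kappa. \tag{11}
$$

**Proposition 2.** For $d\ge3$ and large $N$, we have $\mathcal A_d(N)\ge c\,\Psi_d(N)$.

*Proof.* Let $Q$ be the largest odd integer with $Q^{d-1}\le N$. Take $P=Q/C_1$, $\alpha=4P/\kappa$, $\phi=\sin$ and $Y=PX$.

Lemma 3 provides a symmetric set $S'$ of at least $cP^d$ odd frequencies in $1<|n|\le P/2$ on which its lower bound holds. Put $\eta=\kappa/4$, and let $\hat W_n=\eta\gamma P^{-d/2}$ on $S'$ and zero elsewhere. Then $\|W\|\le C$ and

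$$
W(0)=\sqrt{|S'|}\,\|W\|\ge cP^{d/2},\qquad E\|W\|\le W(0)/2+C.
$$

Lemma 2(b) and (10) give $\mathcal A(\sin,\alpha X^Q)\ge cP^{d/2}$. By (6), $\mathcal A_d(N)\ge cQ^{d/2-1}$. ∎

#### 2) Two tones

For $d=2$, one frequency scale gives only a bounded amplitude ratio. We use $L$ scales, each generated by its own short piece of $\phi$ and each contributing order $L^{-1/2}$ to the peak.

**Proposition 3.** For large $N$, we have $\mathcal A_2(N)\ge c\sqrt{\log N}$.

*Proof.* **Step 1: breaking the reflection symmetry.** Choose a smooth odd $\phi_0$ with $|\phi_0|,|\phi_0'|\le\frac12$ that is constant on $[x_*,\infty)$ for some $x_*\in(\frac74,2)$. We take it so close to $\frac12\sin$ on $[-2,2]$ that $\widehat{\phi_0(X)}_{(3,0)}\neq0$. This is possible because $J_3(1)J_0(1)\ne0$.

Let $X_\delta=X+\delta\sin3\theta_1$ and $\Gamma=\{X_\delta=\frac32\}$. Fix $\delta>0$ so small that

$$
|\widehat{\phi_0(X_\delta)}_{(3,0)}|>\delta/\kappa,\qquad\tfrac34<|\nabla X_\delta|<1\ \text{ on }\Gamma, \tag{12}
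$$

and that $\partial_2X_\delta$ vanishes on $\Gamma$ only at $(\mp\pi/3,0)$. The gradient condition can be met since $|\nabla X|^2\in[\frac34,\frac78]$ on $\{X=\frac32\}$.

At these two points the gradient is $(\pm\sqrt3/2-3\delta,0)$. Put $\theta^*=(-\pi/3,0)$ and $\xi^*=\nabla X_\delta(\theta^*)$. Then

$$
\text{on }\Gamma,\quad\nabla X_\delta=\xi^*\text{ only at }\theta^*,\quad\text{and}\quad\nabla X_\delta\ne-\xi^*. \tag{13}
$$

Fix a small neighborhood $\mathcal O$ of $\theta^*$.

**Step 2: the construction.** We choose small positive constants in the order $\mu$, then $h_0$ and $\nu$, then $\epsilon\le1$. Finally, we let the integer $L$ be large. Put

$$
h=h_0/L,\qquad x_l=\tfrac32+2lh,\qquad M_l=4^{L+l}\qquad(1\le l\le L).
$$

Let $\beta$ be a smooth function with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Define odd functions $\phi_l$ on the positive axis by

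$$
\phi_l(x_l+hs)=\frac{\beta(s)}{4M_l}\cos\!\big(M_lh(s+\mu s^2/2)\big).
$$

They have disjoint supports and, for large $L$, slopes of modulus at most $\frac12$. Hence $\phi=\sum_{l=0}^L\phi_l$ lies in $\Phi$, and $|\phi|\le1$.

Take $\chi$ supported within distance $\nu$ of $\pm\xi^*$, and put

$$
Y=X_\delta+\epsilon L^{-1/2}\sum_{l=1}^Lw_{M_l}.
$$

By (3), $Y(0)\ge\epsilon\sqrt L/2$. Away from $0$ and $\boldsymbol\pi$, $Y\to X_\delta$ with all derivatives as $L\to\infty$.

Near zero, $w$ is nonnegative, and elsewhere $|w(z)|\le C/|z|$. Summing a geometric series gives $\sum_lw_{M_l}(\theta)\ge-C$ for $|\theta|\le1$. Thus $Y>x_*$ on a fixed neighborhood of $0$, and $Y<-x_*$ on its translate by $\boldsymbol\pi$.

It follows that each derivative of $\phi_0(Y)$ is bounded uniformly in $L$. Also, for $l\ge1$, the function $\phi_l(Y)$ is supported in thin bands around $\Gamma$ and $\Gamma+\boldsymbol\pi$, where $Y\to X_\delta$ smoothly.

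**Step 3: the spectrum of $\phi(Y)$.** We claim that, for odd $n=M_l\xi$ with $|\xi-\xi^*|\le\nu$,

$$
|\widehat{\phi(Y)}_n|\ge cL^{-1/2}M_l^{-2}, \tag{14}
$$

with $c$ independent of $L$, $l$ and $\epsilon$.

The term $\phi_0(Y)$ contributes $O(M_l^{-3})$. For $m\ge1$, the two bands contribute equally. With $s=(Y(\theta)-x_m)/h$, we therefore have

$$
\widehat{\phi_m(Y)}_n=\frac1{16\pi^2M_m}\sum_\pm\int\beta(s)\,e^{j[\pm M_mh(s+\mu s^2/2)-n\cdot\theta]}\,d\theta.
$$

The phase has gradient $\pm M_m(1+\mu s)\nabla Y-M_l\xi$. By (12) and (13), for small $\mu,h_0,\nu$, its modulus is at least $c\max(M_m,M_l)$ unless $m=l$, the sign is positive, and $\theta\in\mathcal O$.

Isolate this exceptional part with a smooth cutoff equal to one on $\mathcal O$. In all other parts, each integration by parts gains a factor $O(1/(hM_l))$. Since $M_l\ge4^L$, their total is $O(M_l^{-3})$.

In the exceptional part, write $M=M_l$ and use the coordinates $(x,\theta_2)$, where $x=Y(\theta)$ and $\theta_1=\Theta(x,\theta_2)$. For the limit $X_\delta$ at $\theta^*$,

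$$
\partial_2\Theta=0,\qquad\partial_x\Theta=\partial_2^2\Theta=1/\xi_1^*.
$$

Thus $\xi_1\Theta+\xi_2\theta_2$ has a single, nondegenerate critical point in $\theta_2$. Its critical value $H(x,\xi)$ satisfies $|\partial_xH-1|\le\mu/4$ when $h_0$ and $\nu$ are small enough. Stationary phase in $\theta_2$ turns the integral into

$$
hM^{-1/2}\int\beta(s)\,b(x,\xi)\,e^{jM[h(s+\mu s^2/2)-H(x,\xi)]}\,ds+O(hM^{-3/2}),\qquad x=x_l+hs.
$$

Here $|b|\ge c$, and $b$ and $H$ have uniformly bounded derivatives.

The remaining phase, divided by $Mh$, has first derivative $1+\mu s-\partial_xH$ and second derivative $\mu+O(h)$. It has exactly one critical point, which lies in $|s|\le\frac14$. Since $Mh\to\infty$, stationary phase in $s$ shows that the displayed expression has modulus at least $ch^{1/2}/M$. This proves (14).

**Step 4: closing the loop.** At the frequencies in (14) and their negatives, $|\hat Y_n|\le2\epsilon\|\chi\|_\infty L^{-1/2}M_l^{-2}$. Thus (9) holds there for $F=(4/\kappa)X$ and a small fixed $\epsilon$. It holds at $\pm(3,0)$ by (12), since $\phi(Y)\to\phi_0(X_\delta)$ in RMS. It holds at the input frequencies because $|\phi|\le1$. Hence $Y$ is attainable.

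The size of the spectrum of $Y$ and the $C^3$-norm of $\phi(Y)$ are at most $C^L$. In Lemma 2(b) with $W=0$, we therefore have $E\rho\le C_2^L/Q$ for some constant $C_2>32$. Take an odd $Q\in\{N-1,N\}$ and $L=\lfloor\log Q/\log C_2\rfloor$. Then $\mathcal A(\phi,F^Q)\ge\epsilon\sqrt L/2-1$, and (6) completes the proof. ∎

### C. Main Results for Lur'e Systems

**Theorem 1.** For every $d\ge1$ and $0<\kappa<1$ there are $c,C>0$ such that

$$
c\,\Psi_d(N)\le\mathcal A_d(N)\le C\,\Psi_d(N)\quad\text{for all }N\ge2.
$$

*Proof.* Combine Propositions 1–3. The choice $\phi=0$ gives a positive constant lower bound, which covers $d=1$ and bounded $N$. ∎

The nonlinearities in Theorem 1 oscillate and depend on $N$. Polynomial growth also occurs without these features.

**Theorem 2.** Let $\phi\in\Phi$ not be linear, and let $d\ge4$. For every large odd $Q$ there is an amplitude $\alpha$ of order $Q$ such that

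$$
\mathcal A(\phi,\alpha X^Q)\ge c\,\alpha\,Q^{(d-3)/2}/\log Q.
$$

The constants here may also depend on $\phi$.

*Proof.* There is a real Schwartz function $\psi$ with $\int\phi\psi=1$ whose Fourier transform has compact support away from zero. Otherwise the distribution $\hat\phi$ would be supported at zero. Then $\phi$ would be an odd Lipschitz polynomial, and hence linear.

At a point of $\{X=0\}$ where no $\cos\theta_i$ vanishes, the bordered Hessian determinant is a nonzero multiple of $\sum_i1/\cos\theta_i$. Choose $\cos\theta_d=\frac12$ and $\cos\theta_i=-1/(2d-2)$ for $i<d$. The sum is then $2-2(d-1)^2\ne0$. Near this point, $\nabla X\ne0$ and the level sets have nonzero Gaussian curvature. Let $\zeta\ge0$ be a smooth cutoff supported there and positive at the point. Put $H=\zeta\,\psi(PX)$.

Fourier inversion for $\psi$ and nonstationary phase give $|\hat H_n|\le C_m(P+|n|)^{-m}$ for every $m$, except in a shell $cP\le|n|\le CP$. In that shell, the coarea formula and the estimate for curved surfaces give

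$$
|\hat H_n|\le CP^{-(d-1)/2}\int|\psi(Px)|\,dx\le CP^{-(d+1)/2}. \tag{15}
$$

By the coarea formula again, $\Pi=\phi(PX)H$ has mean $(c_0+o(1))/P$, where $c_0>0$.

We next compare the means of $\Pi$ and $\Pi^Q$ for $P\le Q$. Let $k=(1,Q,\dots,Q^{d-1})$. Take $t$ uniform on $\mathbb T$ and, independently, $h$ uniform on $[0,2\pi/Q]^{d-1}\times\{0\}$. Then $\theta=kt+h$ is uniform on $\mathbb T^d$. Indeed, if $n\ne0$ and $n\cdot k=0$, the first nonzero entry of $n$ has index below $d$ and is divisible by $Q$, so $e^{jn\cdot h}$ has mean zero.

Since $\phi\psi$ and its weak derivative decay rapidly,

$$
|\Pi(\theta)-\Pi(kt)|\le CQ^{-1}P\,(1+P|X(\theta)|)^{-2}.
$$

The left side vanishes unless $\theta$ is near $\operatorname{supp}\zeta$, where $\nabla X\neq0$. Integration shows that the two means differ by at most $C/Q$. Set $P=\epsilon Q$ with a small fixed $\epsilon$. Then $\Pi^Q$ has mean at least $c/P$, and the shell lies in $|n|<Q/2$.

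Put $y=PX^Q$ and $v=\phi(y)$, so that $\|v\|\le dP$ and $\Pi^Q=vH^Q$. Let $\Lambda$ be the image of the shell under $n\mapsto n\cdot k$. Parseval's identity and (15) yield

$$
\sum_{l\in\Lambda}|\hat v_l|\ge cP^{(d-1)/2},\qquad|\Lambda|\le CP^d.
$$

The input frequencies and the coefficients smaller than $P^{-d}$ contribute only $O(P)$. Sort the other coefficients dyadically by size. This gives a symmetric set $S'$ and a number $\gamma$ with $|\hat v_l|\ge\gamma$ on $S'$ and

$$
\gamma|S'|\ge cP^{(d-1)/2}/\log P.
$$

By (9), $y$ is attainable from $\alpha X^Q$ with $\alpha=4dP/\kappa$. Apply Lemma 2(a) on $\mathbb T$ with $\eta=\kappa/4$ and $\hat W_l=\eta\gamma$ on $S'$. Then $W(0)=\eta\gamma|S'|$ and $E\|W\|\le W(0)/2+O(P)$. Lemma 1 finishes the proof. ∎

Consider now an estimate of the form

$$
\|\tilde y\|_\infty\le C\Big(\sum_k|\hat u_k|\Big)^{1-2s}U^s,
$$

required for all multisines and all $G\in\mathcal G_\kappa$. It holds with $s=0$ for linear $\phi$, and with $s=\frac12$ for every $\phi\in\Phi$ by [1]. Since $(d-3)/(2d-2)\to\frac12$, Theorem 2 excludes every $s<\frac12$ for every $\phi\in\Phi$ that is not linear.

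## V. Example

The PLL example of [1] has $\phi=\sin$ and $G(s)=1/(s+2)\in\mathcal G_{1/2}$. We keep this nonlinearity, fix the input amplitude, and let the plant range over $\mathcal G_\kappa$.

**Theorem 3.** Let $0<\kappa<1$.

1. For each $\alpha$, the amplitude $\mathcal A(\sin,u)$ is bounded uniformly over all $N$ and all $u\in\mathcal M_{2,N}(\alpha)$.
2. For each $d\ge3$ there are $\alpha$ and $C$ such that, for all large odd $Q$,
$$
\frac{Q^{d/2-1}}{(\log Q)^C}\le\mathcal A(\sin,\alpha X^Q)\le CQ^{d/2-1}.
$$

For instance, the input $\alpha(\cos t+\cos Qt+\cos Q^2t)$ never exceeds $3\alpha$, but its worst-case response has peak $Q^{1/2-o(1)}$.

### A. Two Tones

*Proof of part 1.* Constants may now depend on $\alpha$. Let $Y$ be the function in the proof of Proposition 1. Writing $G$ as a convolution shows that $Y$ solves (8) with $F=\sum_i\alpha_i\cos\theta_i$ and the multiplier $g_n=G(jn\cdot k)$, which is bounded by $\kappa$.

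Truncating $g$ gives trigonometric polynomial solutions that converge to $Y$ in RMS. Since $H^2(\mathbb T^2)$ embeds in $L_\infty$, it suffices to bound $\|\nabla^2Y\|$ for such solutions.

Equation (8) gives $\|\nabla Y\|\le\kappa\|\nabla F\|/(1-\kappa)\le C$. Split $Y=Y_{\le R}+Y_{>R}$ at frequency $R\ge1$, and put $\mathcal E(R)=\|\nabla Y_{>R}\|$. In two dimensions $\|\nabla Y_{\le R}\|_\infty\le CR$, so $\|\nabla(\cos Y\,\nabla Y_{\le R})\|\le CR$. Using

$$
\nabla\sin Y=\cos Y\,\nabla Y_{>R}+\cos Y\,\nabla Y_{\le R},
$$

we obtain $\mathcal E(\Lambda R)\le\kappa\mathcal E(R)+C/\Lambda$ for $\Lambda\ge1$. By iteration, for each $\epsilon>0$ there is an $R$, depending only on $\epsilon,\alpha,\kappa$, with $\mathcal E(R)\le\epsilon$.

Ladyzhenskaya's inequality states that $\|f\|_{L_4}^2\le C\|f\|\|\nabla f\|$ for mean-zero $f$ on $\mathbb T^2$. It gives $\|\nabla Y\|_{L_4}^2\le CR^2+C\epsilon\|\nabla^2Y\|$. Differentiating (8) twice now yields

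$$
\|\nabla^2Y\|\le C+\kappa\|\nabla^2Y\|+\|\nabla Y\|_{L_4}^2\le CR^2+(\kappa+C\epsilon)\|\nabla^2Y\|.
$$

Choose $\epsilon$ so that $\kappa+C\epsilon<1$. ∎

### B. Three or More Tones

The sine turns a pulse of height $P$ into a chirp. We show that the plant can compress this chirp into a pulse of the same shape and of height $cP^{d/2}$. For $d\ge3$, the process can be repeated indefinitely.

Take $\chi$ supported in $\Omega=\{1\le|\xi|\le2\}$. Then $c_0:=1-\max_{|z|=1}w(z)>0$. Put $\sigma=\min(c_0,1)/4$.

**Definition 1.** A *$(P,R)$-pulse* is a function $Y\in\mathcal U^d$ with spectrum in $|n|\le2R$ and $\|Y/P-w_R\|_\infty\le\sigma/8$.

**Lemma 4.** For every $\epsilon>0$ there are $\gamma,P_*>0$ with the following property. If $Y$ is a $(P,R)$-pulse with $P,R\ge P_*$ and $R\le P^3$, then

$$
|\widehat{\sin Y}_n|\ge\gamma R^{-d}P^{-d/2} \tag{16}
$$

for all but at most $\epsilon(PR)^d$ odd $n\in\sigma PR\,\Omega$.

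*Proof.* Put $f(z)=Y(z/R)/P$. By Bernstein's inequality, each derivative of $f$ is uniformly bounded. For large $R$, (3) gives two further properties.

(i) Every $\xi$ with $|\xi|\le2\sigma$ is a value of $\nabla f$ in the closed unit ball. Indeed, $f(z)-\xi\cdot z$ is larger at zero than on the unit sphere.

(ii) For some fixed $Z\ge1$, we have $|\nabla f|\le\sigma/2$ at distance at least $Z$ from $\{0,R\boldsymbol\pi\}+2\pi R\mathbb Z^d$. Here the error allowed in Definition 1 contributes at most $\sigma/4$.

Let $\zeta$ be a smooth compactly supported cutoff equal to one on $|z|\le Z$, and define

$$
I(\lambda)=P^{d/2}\int\zeta(z)\sin(Pf(z))\,e^{-j\lambda\cdot z}\,dz.
$$

For odd $n\in\sigma PR\,\Omega$, the neighborhoods of the two peaks contribute equally to $\widehat{\sin Y}_n$. By (ii) and integration by parts on the torus, the rest contributes $O(P^{-4d})$. Since $R\le P^3$, we have, uniformly in these $n$,

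$$
R^dP^{d/2}\,\widehat{\sin Y}_n=2(2\pi)^{-d}I(n/R)+o(1). \tag{17}
$$

Suppose the lemma fails. Then there are pulses with $P_l,R_l\to\infty$ and thresholds $\gamma_l\to0$ for which more than $\epsilon(P_lR_l)^d$ frequencies violate (16). Call these frequencies *bad*. After passing to a subsequence, $f_l$ converges with all derivatives on compact sets to a function $f_\infty$. The limit satisfies (i), and $|\nabla f_\infty|\le\sigma/2$ for $|z|\ge Z$.

By Sard's theorem, for almost every $\xi\in\sigma\Omega$, both $\xi$ and $-\xi$ are regular values of $\nabla f_\infty$. Fix such a $\xi$. The solutions $z_q$ of $\nabla f_\infty=\pm\xi$ form a finite nonempty set in $|z|<Z$, and no point solves both equations. Stationary phase gives, uniformly for $h\in[0,1]^d$,

$$
I_l(P_l\xi+h)=\sum_qb_{q,l}\,e^{-jh\cdot z_q}+o(1),
$$

where each $|b_{q,l}|$ has a positive finite limit.

Every subsequence therefore has a further subsequence on which these functions converge uniformly to a nonzero exponential polynomial. The zero set of such a polynomial in the cube is compact and has measure zero. By (17), and because the mesh $1/R_l$ tends to zero,

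$$
p_l(\xi):=R_l^{-d}\,\#\{n\text{ bad}:n/R_l-P_l\xi\in[0,1)^d\}\longrightarrow0.
$$

The same limit holds trivially for $\xi\notin\sigma\Omega$. The functions $p_l$ are bounded by $2^d$ and supported in a common compact set, so $\int p_l\to0$. But $\int p_l=(P_lR_l)^{-d}\,\#\{n\text{ bad}\}>\epsilon$, a contradiction. ∎

*Proof of Theorem 3, part 2.* The upper bound follows from Proposition 1.

For the lower bound, we first perform one compression. Let $Y$ be attainable from $\alpha X$. Suppose that either $Y=PX$, in which case we set $R=1$, or $Y$ is a pulse as in Lemma 4. In both cases $\|Y\|_\infty\le dP$.

Put $R^+=\sigma PR$, and fix small $\epsilon,\eta>0$. For large $P$, Lemmas 3 and 4 provide one $\gamma>0$ such that (16) holds for all but $\epsilon(R^+)^d$ odd $n\in R^+\Omega$. Set

$$
P^+=c_1P^{d/2},\qquad c_1=\frac{\eta\gamma\sigma^d}{2\|\chi\|_\infty}.
$$

Obtain $W$ from $P^+w_{R^+}$ by deleting the exceptional frequencies. Then $|\hat W_n|\le\eta|\widehat{\sin Y}_n|$ for all $n$, and $R^+>2R$ for large $P$. Thus Lemma 2 applies. With constants independent of $\epsilon$ and $\eta$,

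$$
\|W-P^+w_{R^+}\|_\infty\le C\epsilon P^+,\quad\|W\|\le CP^+(R^+)^{-d/2},\quad E\le C\big(R^{d/2}+\eta(R^+)^{d/2}\big).
$$

Lemma 2(a) gives a function $Y^+$, attainable from the same input, with

$$
\|Y^+/P^+-w_{R^+}\|_\infty\le C(\epsilon+\eta+P^{-d/2})+dP/P^+.
$$

Choose $\epsilon$ and $\eta$ small, and then require $P\ge p_0$ for a large constant $p_0$. Since $d\ge3$, the function $Y^+$ is then a $(P^+,R^+)$-pulse, with

$$
P^+\ge P^{5/4},\qquad P_*\le R^+\le\sigma P^4\le(P^+)^3.
$$

The step can therefore be repeated with the same constants.

If $Q\ge C_1R^+/\sigma$, then (10) and $R\le P^3$ give $\rho\le P^+(R^+)^{-d/2}$ for large $p_0$. Lemma 2(b) and the same estimates yield

$$
\mathcal A(\sin,\alpha X^Q)\ge P^+/2. \tag{18}
$$

Now put $p_1=c_1p_0^{1+d/2}$ and fix $\alpha=4p_1/\kappa$. By (11), we may start from $pX$ for any $p\in[p_0,p_1]$. The resulting parameters obey

$$
P_0=p,\quad R_0=1,\qquad P_{i+1}=c_1P_i^{d/2},\quad R_{i+1}=\sigma P_iR_i.
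$$

Induction gives $P_i(p_1)\ge p_0P_{i+1}(p_0)$, and hence $R_i(p_1)\ge R_{i+1}(p_0)$ for $i\ge1$. By continuity in $p$, for every large $Q$ we can choose $i\ge1$ and $p$ such that $R_i=\sigma Q/C_1$.

The recursion also gives

$$
P_i=p\,(c_1\sigma^{1-d/2})^i\,R_i^{d/2-1}.
$$

Finally, $P_{i+1}\ge P_i^{5/4}$ implies $i\le C\log\log Q$. Substituting into (18) proves the lower bound. ∎

## VI. Conclusion

For $d$ tones of bounded amplitude among the first $N$ harmonics, SRG separation bounds the peak by a multiple of $\Psi_d(N)$. This order is sharp at every fixed loop gain $\kappa\in(0,1)$. The $\sqrt N$ growth in [1] can thus be reduced for each fixed number of tones, but its exponent cannot be reduced uniformly in that number. The latter remains true for the PLL nonlinearity with an input amplitude that does not depend on $N$.

The lower bounds use lightly damped plants whose order grows with $N$. They limit what can be certified from a margin alone, and they do not exclude better estimates for a specific plant. They also concern the amplitude bound of [1], not the tightness of its RMS bound. Open questions include the best constants, the logarithmic gap in Theorem 3, and the exact exponent for a given nonlinearity such as saturation.
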